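\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{How Much Does an $\ell_\infty$ Max-Margin Network Reveal?\\
Collapse of the Training-Data Constraint without Nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The resistance of Adam-trained networks to data reconstruction has been attributed to a collapse of
the $\ell_\infty$ stationarity conditions \citep{habani}. The existing proof assumes a nondegeneracy
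condition under which nearly every weight has maximal magnitude, and it treats stationarity alone.
We prove collapse without that condition and for optimality itself. For almost every training set,
every locally or globally optimal $\ell_\infty$ max-margin network of depth $K$ remains so on a
piece of an affine space of training sets, of codimension at most $(K+1)(n_M+\kappa)$. Here $n_M$
counts the examples on the margin, and $\kappa$ counts the distinct units that are not locally
linear at them. The result covers ReLU and its powers, at any width and input dimension. At smooth
ReLU solutions $\kappa=0$, and the stationarity Jacobian has rank at most $(K-1)(n_I-1)$, where $n_I$
counts the positive multipliers. Explicit examples show that this order is optimal, and that kinks
can expose a training example exactly.
\end{abstract}

\section{Introduction}

The weights of a trained classifier can be used to recover its training examples. The attack of
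\citet{haim} does this by solving the Karush--Kuhn--Tucker (KKT) conditions of a margin problem for
the inputs. The relevant margin depends on the optimizer. It is Euclidean for gradient flow
\citep{lyu}. It is the $\ell_\infty$ margin for sign descent \citep{tsilivis} and, under suitable
assumptions, for Adam \citep{gronichA}.

\citet{habani} found that Adam-trained networks resist the attack, and explained this by a
\emph{collapse theorem} (their Theorem~A.10). Suppose that $n_I$ examples in $\R^d$ have positive
multipliers at a nondegenerate $\ell_\infty$ KKT point. Then the stationarity system has rank at most
$n_I$. Under two more hypotheses, on constant rank and on signs, the inputs consistent with
stationarity contain manifolds of dimension $n_I(d-1)$ arbitrarily close to the true inputs.

This leaves two gaps. First, nondegeneracy requires all but $n_I$ weights to have maximal magnitude,
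and the rank bound is a count of the remaining weights. One smaller weight that has no effect on the
on-margin examples already violates the assumption. Second, the alternative inputs are only known to
satisfy stationarity. An attacker might discard them because they leave the margin, or because the
network is not optimal for them.

We address both gaps by studying the optimal margin as a function of the training set. Optimality
and the layered structure force the Hessian of this function to have low rank, however many weights
lie below the maximal magnitude. The function is then affine along large affine subspaces, and inside
these we find training sets that share the given solution.

\paragraph{Our contributions are:}
(i) a collapse theorem for every local or global solution on almost every training set, which
assumes no nondegeneracy, constant rank, strict complementarity or differentiability, and which
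preserves optimality (Theorem~\ref{thm:main}); (ii) a width-independent rank bound at smooth ReLU
solutions, exact at depth two and of optimal order in the depth and the number of examples
(Theorem~\ref{thm:main} and Proposition~\ref{prop:depth}); (iii) under the hypotheses of
\citet{habani}, a proof that constant rank is automatic and that the dimension $n_I(d-1)$ can be
raised to the full dimension $n_Id$ (Proposition~\ref{prop:nondeg}).

\section{Related Work}

\paragraph{Identifiability of training data.}
The closest result is the collapse theorem of \citet{habani}, whose stationarity map and notion of
identifiability we adopt. For the Euclidean margin, \citet{refael} construct alternative KKT sets of
two-layer ReLU networks by splitting and merging examples, and \citet{shen} prove identifiability
for polynomial activations under a rank condition. \citet[Proposition~3.4]{tansley} obtain manifolds
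of datasets with a common stationary point for two-layer networks with weight decay, given few
distinct neurons and a rank condition. These results concern first-order conditions.

\paragraph{Implicit bias and generic sensitivity.}
The $\ell_\infty$ bias of Adam is proved for smooth homogeneous models with a decaying step size and
no stability constant \citep{gronichA}. It can fail for other schedules \citep{gronichB}. We study the
margin problem and make no claim about trajectories. Three of our tools are classical: Sard's
theorem on semialgebraic families, as used in optimization by \citet{dil}; differentiation of a value
function through its optimality conditions \citep{fiacco}; and the flatness of the level sets of a
gradient map of constant rank \citep{chern,hartman}. The new step is the bound on the rank of the
Hessian.

\subsection{Preliminaries: notation and threat model}

\paragraph{Networks.}
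Fix a depth $K\ge2$ and an activation $\sigma(t)=(t)_+^q$, with $q\ge1$ an integer. The network is
\[
h_0=x\ \text{ or }\ (x,1),\qquad u_k=W_kh_{k-1},\qquad h_k=\sigma(u_k)\ \ (k<K),\qquad
f(x;\theta)=u_K\in\R .
\]
The widths are arbitrary. The network may be fully connected, or any set of matrix entries may be
fixed at zero. The other entries form $\theta\in\R^p$. The function $f$ is homogeneous in $\theta$ of
degree $L=1+q+\dots+q^{K-1}$.

\paragraph{The margin problem.}
For inputs $X=(x_1,\dots,x_n)\in\R^{nd}$ and labels $y_i\in\{\pm1\}$, consider
\begin{equation}\label{eq:P}
\min_\theta\ \tfrac12\|\theta\|_\infty^2\quad\text{s.t.}\quad y_if(x_i;\theta)\ge1\ \ (1\le i\le n).
\tag{P$_X$}
\end{equation}
A \emph{solution} is a local minimizer. Let $M$ be its set of on-margin examples, those with
$y_if(x_i;\theta)=1$, and let $n_M=|M|$. The weights in $A=\{j:|\theta_j|=\|\theta\|_\infty\}$ are
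\emph{saturated}, and $N$ is the complement of $A$.

\paragraph{Stationarity.}
At a KKT point where $f$ is differentiable, let $I\subseteq M$ index the positive multipliers, and
let $n_I=|I|$. For $z=(x_i,\lambda_i)_{i\in I}$ put
\[
r(z)=\sum_{i\in I}\lambda_iy_i\nabla_\theta f(x_i;\theta),\qquad \Phi(z)=P_N\,r(z),
\]
where $P_N$ keeps the coordinates in $N$. Up to the scale of $\lambda$, stationarity says that
$\Phi(z)=0$, $r(z)\ne0$, and $r_j(z)\theta_j\ge0$ for $j\in A$. The true value $z^\star$ is
\emph{regularly first-order identifiable} if $\rank D\Phi(z^\star)=n_I(d+1)-1$.

\paragraph{Bends.}
A hidden unit is \emph{nonlinear at $x_i$} if $\sigma$ is not affine near its preactivation. This
means that the preactivation is zero if $q=1$, and nonnegative if $q\ge2$. For a unit in layer $k$,
the \emph{effective row} at $x_i$ is its row of $W_k$, restricted to the units of layer $k-1$ with
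positive preactivation. For $k=1$ it is the whole row.

\begin{definition}[Bends and smooth solutions]
A \emph{bend} is a triple $(i,k,w)$ such that $i\in M$ and $w\ne0$ is the effective row of some unit
of layer $k$ that is nonlinear at $x_i$. We write $\kappa$ for the number of bends. For $q=1$, a
solution is \emph{smooth} if, for each $i\in M$, every hidden preactivation has constant sign
($-$, $0$ or $+$) near $(x_i,\theta)$, and $\nabla_xf(x_i;\theta)\ne0$.
\end{definition}

Copies of a unit give the same bend. A smooth solution has $\kappa=0$, because a preactivation that
vanishes identically has no connection from an active unit. Without a bias, the condition
$\nabla_xf\ne0$ is automatic, since $\inner{\nabla_xf}{x}=f$.

\paragraph{Threat model.}
The adversary knows the weights, the architecture and the labels, and may test optimality in full.
Given a solution $\theta$ of \eqref{eq:P}, we say that $X'$ \emph{explains} $\theta$ if $\theta$ is a
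solution of (P$_{X'}$) with the same on-margin set. If $\theta$ is a global minimizer for $X$, we
also require it to be a global minimizer for $X'$.

\section{The Optimal Margin as a Function of the Data}\label{sec:value}

This section sets up the objects used in the proof. All lemmas are proved in
Appendix~\ref{app:lemmas}.

\subsection{Normalization and generic training sets}

Let $m(\theta,X)=\min_iy_if(x_i;\theta)$.

\begin{lemma}[Normalization]\label{lem:norm}
Let $\theta\ne0$, $\bar\theta=\theta/\|\theta\|_\infty$ and $\gamma=\|\theta\|_\infty^{-L}$. Then
$\theta$ is a local (global) minimizer of \eqref{eq:P} if and only if $m(\bar\theta,X)=\gamma$ and
$\bar\theta$ is a local (global) maximizer of $m(\cdot,X)$ on $[-1,1]^p$.
\end{lemma}

In the rest of this section and in the appendices we write $\theta$ for $\bar\theta$. Choose a closed
box $B\subseteq[-1,1]^p$ with rational corners such that $\theta$ maximizes $m(\cdot,X)$ on $B$, and
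$B$ is a neighborhood of $\theta$ relative to the cube. For a global solution take $B=[-1,1]^p$. Any
point with these two properties is called \emph{admissible}. Define
\[
V(X')=\max_{\theta'\in B}m(\theta',X'),\qquad\text{so that }V(X)=\gamma .
\]
By Lemma~\ref{lem:norm}, $X'$ explains the solution whenever $m(\theta,X')=V(X')=\gamma$ and the
minimum defining $m$ is attained exactly on $M$.

A set is \emph{$\Q$-semialgebraic} if it is a finite Boolean combination of polynomial inequalities
with rational coefficients. By the Tarski--Seidenberg theorem, quantifiers over real variables may
also be used \citep{bcr}. In particular the graph of $V$ is $\Q$-semialgebraic.

\begin{definition}[Generic training set]\label{def:generic}
$X$ is \emph{generic} if the following holds for every $t\ge0$, every $\Q$-semialgebraic
$Z\subseteq\R^{nd}\times\R^t$ and every $(X,w_0)\in Z$. There is a $C^\infty$ map $w$ defined near
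$X$ with $w(X)=w_0$ and $(X',w(X'))\in Z$.
\end{definition}

\begin{lemma}[Genericity]\label{lem:generic}
Lebesgue-almost every $X$ is generic. If $X$ is generic, then every $\Q$-semialgebraic set containing
$X$ is a neighborhood of $X$. Moreover, near $X$, the function $V$ is $C^\infty$ and is affine on
$X+\ker\nabla^2V(X)$.
\end{lemma}

\subsection{Freezing the activation pattern}

The next construction applies at any admissible $\theta$. Let $S_k$ be the space of directions $v$,
supported on layer $k$, such that $v_j=0$ whenever $\theta_j\in\Q$, and $v_j=v_{j'}$ whenever
$\theta_j=\theta_{j'}$ in that layer. Put $S=\bigoplus_kS_k$. The affine space $\theta+S$ is defined
over $\Q$. On it, saturated weights stay saturated, zero weights stay zero, and equal effective rows
stay equal.

For $i\in M$, define the \emph{frozen network} by replacing $\sigma(t)$ with $t^q$ at the units whose
preactivation at $(x_i,\theta)$ is positive, and with $0$ at the others. We use two polynomial maps
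of $(\theta',X')\in(\theta+S)\times\R^{nd}$.
\begin{itemize}[nosep]
\item The map $\hat c$ has $n_M+\kappa$ coordinates. They are $y_i$ times the frozen output at
$x_i'$, for $i\in M$, and the frozen preactivation of each bend.
\item The map $c$ keeps the $n_M$ margin coordinates and the bends whose preactivation at
$(\theta,X)$ is zero. For $q=1$ we have $c=\hat c$.
\end{itemize}
Let $\chi$ be the indicator vector of the margin coordinates, so that $c(\theta,X)=\gamma\chi$. Let
$G(\theta',X')$ be the derivative of $c$ in $\theta'$, viewed as a linear map on $S$.

\begin{lemma}[Frozen network]\label{lem:frozen}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $(\theta',X')\in(\theta+S)\times\R^{nd}$ is close to $(\theta,X)$ and
$c(\theta',X')=\gamma'\chi$, then the true and frozen preactivations agree on $M$. Also
$m(\theta',X')=\gamma'$, with the minimum attained exactly on $M$.
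\item Consider a line whose direction lies in a single $S_k$, or changes only $X'$. If the derivative
of $\hat c$ along the line vanishes at one point, then $\hat c$ is constant on the line.
\end{enumerate}
\end{lemma}

By part (a), for small $\varepsilon>0$ every point of
\[
\Sigma_\varepsilon=\{\theta'\in\theta+S:\ \|\theta'-\theta\|_\infty<\varepsilon,\ c(\theta',X)=\gamma\chi\}
\]
is admissible. Genericity lets us continue each of these points in the data, with no constraint
qualification.

\begin{lemma}[Continuation]\label{lem:section}
Let $X$ be generic, $\varepsilon$ small and $\theta'\in\Sigma_\varepsilon$. There are $C^\infty$ maps
$\vartheta(X')\in\theta+S$ and $\mu(X')$, defined near $X$, with $\vartheta(X)=\theta'$ and
\begin{equation}\label{eq:section}
c(\vartheta(X'),X')=V(X')\chi,\qquad \inner{\mu(X')}{\chi}=1,\qquad
\mu(X')^\top G(\vartheta(X'),X')=0 .
\end{equation}
\end{lemma}

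\section{How Much Do the Weights Determine?}

\subsection{Collapse without nondegeneracy}

\begin{theorem}[Collapse of the $\ell_\infty$ optimality constraint]\label{thm:main}
Let $X$ be generic, as almost every $X\in\R^{nd}$ is. For all labels, all networks as above, and
every solution $\theta$ of \eqref{eq:P}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is an affine subspace $\mathcal A\subseteq\R^{nd}$ through $X$ with
\[
\operatorname{codim}\mathcal A\le(K+1)(n_M+\kappa)
\]
such that every $X'\in\mathcal A$ close enough to $X$ explains $\theta$.
\item If $q=1$ and $\theta$ is smooth, then the KKT multipliers are unique and
\[
n_I-1\ \le\ \rank D\Phi(z^\star)\ \le\ (K-1)(n_I-1).
\]
In particular $z^\star$ is not regularly first-order identifiable if $d\ge K-2$.
\item Let $q=1$ and $K=2$, and let $X'$ be close enough to $X$. Suppose that, for each $i\in M$, we
have $f(x_i';\theta)=f(x_i;\theta)$ and every preactivation that vanishes at $x_i$ vanishes at $x_i'$.
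Then $X'$ explains $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:i}--\ref{app:iii}. The idea behind (i) is as follows. A move
within one layer that preserves $\hat c$ to first order preserves it exactly, so it leads to other
solutions. At a suitable nearby solution, this puts all such moves in the kernel of the Lagrangian's
Hessian on the tangent space of the constraints. Each layer therefore contributes at most
$n_M+\kappa$ curved directions, regardless of its size. This limits the rank of $\nabla^2V$, and
Lemma~\ref{lem:generic} turns the kernel of $\nabla^2V$ into an affine family of training sets.

\subsection{Consequences}

At a smooth ReLU solution, part (i) lets the on-margin examples move in at least $n_M(d-K-1)$
dimensions while the others stay fixed. For two ReLU layers with no vanishing preactivation on $M$,
part (iii) is a complete local description: a nearby $X'$ explains $\theta$ exactly when the
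on-margin examples stay on the margin.

The theorem also applies to an informed adversary \citep{balle}, who knows every example except
$x_i$. Intersecting $\mathcal A$ with the subspace that fixes the other examples leaves at least
$d-(K+1)(n_M+\kappa)$ dimensions for $x_i$.

\subsection{The nondegenerate case}

Under the span condition of \citet{habani}, their conclusions can be sharpened for any model.

\begin{proposition}[All nearby inputs satisfy stationarity]\label{prop:nondeg}
Let $f$ be any model for which $r$ is $C^1$ near $z^\star$. Suppose that the basis vectors $e_j$,
$j\in A$, and the gradients $\nabla_\theta f(x_i;\theta)$, $i\in I$, span $\R^p$. Then $D\Phi$ has
constant rank $|N|\le n_I-1$ near $z^\star$. If also $r_j(z^\star)\ne0$ for all $j\in A$, then every
tuple $(x_i')_{i\in I}$ near the true one satisfies stationarity with some positive multipliers.
\end{proposition}

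\begin{remark}\label{rem:cover}
The manifold statement of \citet{habani} assumes both hypotheses of Proposition~\ref{prop:nondeg},
together with $I=M$. These already force local optimality (Appendix~\ref{app:nondeg}). For our
networks and generic data, Theorem~\ref{thm:main} therefore applies wherever that statement does.
\end{remark}

\section{Sharpness}

Without nondegeneracy the bound $\rank D\Phi\le n_I$ is false, even at smooth solutions and on open
sets of data. The dependence on depth in Theorem~\ref{thm:main} is optimal up to a factor that tends
to $3$ as $K,n\to\infty$.

\begin{proposition}[Depth is needed]\label{prop:depth}
Let $K\ge6$, $n\ge2$, $J=\lfloor K/3\rfloor-1$ and $d\ge(J+1)(n-1)$. There are a ReLU architecture of
depth $K$, labels, and a nonempty open set of training sets $X$, each with a smooth solution such that
\[
n_I=n_M=n\qquad\text{and}\qquad\rank D\Phi(z^\star)\ge J(n-1).
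\]
All $X'$ near $X$ that explain this solution lie in an affine subspace of codimension $J(n-1)$.
\end{proposition}

The term $\kappa$ cannot be removed either.

\begin{proposition}[Kinks can expose an example]\label{prop:kink}
For every $d$ there are a two-layer ReLU architecture and a nonempty open set of training sets
$X=(x_1,x_2)$, each with a solution that has $\kappa=d$ and from whose weights $x_2$ can be read off.
Every $X'$ near $X$ that explains this solution has $x_2'=x_2$.
\end{proposition}

Both constructions use sparse connectivity and are given in Appendix~\ref{app:examples}. There we
also show that part (ii) of the theorem needs both genericity and local optimality.

\section{Discussion}

Collapse is a consequence of $\ell_\infty$ optimality on generic data, and it persists when the
attacker can test global optimality. The number of constraints that such a test imposes is bounded
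in terms of the depth, the on-margin examples and the bends.

This is not a privacy guarantee. The theorem is local and gives no lower bound on how far the
examples can move. Part (i) is empty when $\kappa$ is large, and quantized or sparse data need not be
generic. Implicit-bias theorems produce KKT points, which need not be local optima \citep{vss}.
Finally, training on $X'$ may select a different solution, so an attacker who models the trajectory
may learn more. We leave open how large $\kappa$ is at the solutions that Adam reaches, and whether
Proposition~\ref{prop:depth} holds for fully connected networks.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proofs}

We prove the lemmas of Section~\ref{sec:value}, then the three parts of Theorem~\ref{thm:main}, and
then Proposition~\ref{prop:nondeg}.

\subsection{Helper lemmas}\label{app:lemmas}

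\begin{proof}[Proof of Lemma~\ref{lem:norm}]
A local minimizer has $m(\theta,X)=1$, since otherwise it could be shrunk. This equality is
equivalent to $m(\bar\theta,X)=\gamma$, so assume it. If $\theta'$ lies in the cube and
$m(\theta',X)>\gamma$, then $m(\theta',X)^{-1/L}\theta'$ is feasible and has smaller norm than
$\theta$. Conversely, if $\theta''$ is feasible and has smaller norm than $\theta$, then
$\theta''/\|\theta''\|_\infty$ has margin above $\gamma$. These two maps are continuous and exchange
$\bar\theta$ and $\theta$, which gives both the local and the global statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Every semialgebraic set $Z$ is a finite disjoint union of $C^\infty$ submanifolds
\citep[Proposition~2.9.10]{bcr}. By Sard's theorem, almost every $X$ is a regular value of the
projection of each of them to $\R^{nd}$. For such $X$, the projection is a submersion at every point
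of $Z$ above $X$, so it has a smooth local section through that point. There are countably many
$\Q$-semialgebraic sets, so almost every $X$ is generic.

Let $X$ be generic. Definition~\ref{def:generic} with $t=0$ gives the claim about neighborhoods.
Applied to the graph of $V$, it shows that $V$ is $C^\infty$ near $X$. The set where $\nabla^2V$
exists and has a given rank is $\Q$-semialgebraic, so this rank is constant near $X$.

Now apply the constant rank theorem to $\nabla V$ on a small neighborhood of $X$. Its image is a
submanifold, with tangent space $\operatorname{range}\nabla^2V(X')$ at $\nabla V(X')$. Its level set
through $X$ is a connected submanifold, with tangent space $\ker\nabla^2V(X')$ at $X'$. The first fact
shows that the range is constant on this level set. The Hessian is symmetric, so the kernel is
constant there too. Hence the level set is an open subset of $X+\ker\nabla^2V(X)$, and $V$ is affine
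on it because $\nabla V$ is constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
On $\theta+S$, the frozen preactivation of a nonlinear unit is a coordinate of $\hat c$ if its
effective row is nonzero, and is identically zero otherwise.

(a) Fix $i\in M$ and argue by induction on the layers. Suppose that the true and frozen
preactivations agree in layer $k$. Those that are nonzero at $(\theta,X)$ keep their signs by
continuity. The others are zero, because they are bend coordinates of $c$ or vanish identically. So
the true and frozen outputs of layer $k$ agree, and so do the preactivations of layer $k+1$. The
examples in $M$ thus have margin $\gamma'$. The others have larger margins by continuity.

(b) For $q=1$, the map $\hat c$ is affine in each layer and in $X'$. For every $q$ it is affine in
$W_K$. Let $q\ge2$, and suppose that the line moves a layer $k<K$; if it moves $X'$, put $k=1$. Lower
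layers are unaffected, and the frozen preactivations of layer $k$ are affine along the line. Those of
the nonlinear units have zero derivative, so they are constant. All other units of layer $k$ have
frozen output zero. Hence the frozen output of layer $k$ is constant, and so is everything above it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:section}]
Suppose that $G(\theta',X)v=\chi$ for some $v\in S$. Along $\theta'+tv$, the frozen preactivations
that vanish at $\theta'$ are $O(t^2)$. The induction in Lemma~\ref{lem:frozen}(a), with $\sigma$
locally Lipschitz, shows that true and frozen preactivations differ by $O(t^2)$. Thus
$m(\theta'+tv,X)=\gamma+t+O(t^2)$. This contradicts admissibility, since $\theta'+tv\in B$ for small
$t$.

So $\chi$ is outside the range of $G(\theta',X)$, and some $\mu_0$ satisfies
$\mu_0^\top G(\theta',X)=0$ and $\inner{\mu_0}{\chi}=1$. The triples $(X',\vartheta,\mu)$ with
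$\vartheta\in\theta+S$ that satisfy \eqref{eq:section} form a $\Q$-semialgebraic set containing
$(X,\theta',\mu_0)$. Apply Definition~\ref{def:generic}.
\end{proof}

\subsection{The affine family (Theorem~\ref{thm:main}(i))}\label{app:i}

\begin{proof}
Put $\rho=n_M+\kappa$. Fix a small $\varepsilon$, and choose $\theta'\in\Sigma_\varepsilon$ at which
$\rank G(\cdot,X)$ is largest. Take $\vartheta$ and $\mu$ from Lemma~\ref{lem:section}. In Steps 1
and 2 all derivatives are taken at $(\theta',X)$, and $\mu_0=\mu(X)$. Define
\[
H=\mu_0^\top D^2_{\theta\theta}c\ \text{ on }S\times S,\qquad
T_k=\{v\in S_k:D_\theta\hat c\,v=0\},\qquad E=\ker D_X\hat c .
\]

\emph{Step 1: $H(v,w)=0$ for $v\in T_k$ and $w\in\ker G$.}
By Lemma~\ref{lem:frozen}(b), $\theta'+tv\in\Sigma_\varepsilon$ for small $t$. The rank of
$G_t=G(\theta'+tv,X)$ is at least that of $G_0$ by lower semicontinuity, and at most that of $G_0$ by
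the choice of $\theta'$. The orthogonal projection $\mu_t$ of $\mu_0$ onto $\ker G_t^\top$ is
therefore smooth in $t$. Differentiating $\mu_t^\top G_tw=0$ at $t=0$ gives
$\dot\mu_0^\top Gw+H(v,w)=0$, and $Gw=0$.

\emph{Step 2: the Hessian of $V$ on $E$.}
Let $\xi\in E$ and $v=D\vartheta(X)\xi$. We differentiate \eqref{eq:section} along $X+t\xi$. The first
equation gives $Gv=\inner{\nabla V}{\xi}\chi$. Pairing with $\mu_0$ shows that
$\inner{\nabla V}{\xi}=0$, so $v\in\ker G$. Lemma~\ref{lem:frozen}(b) gives $D^2_{XX}c(\xi,\xi)=0$.
Differentiating the first equation twice and pairing with $\mu_0$ thus yields
\[
\nabla^2V(\xi,\xi)=H(v,v)+2\mu_0^\top D^2_{\theta X}c(v,\xi).
\]
Differentiating the third equation and applying it to $v\in\ker G$ yields
\[
0=H(v,v)+\mu_0^\top D^2_{\theta X}c(v,\xi).
\]
Hence $\nabla^2V(\xi,\xi)=-H(v,v)$. By polarization,
\begin{equation}\label{eq:hess}
\nabla^2V(\xi,\xi')=-H(D\vartheta\,\xi,\,D\vartheta\,\xi')\qquad(\xi,\xi'\in E).
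\end{equation}

\emph{Step 3: counting.}
For $\xi\in E$ write $D\vartheta\,\xi=v_1+\dots+v_K$ with $v_k\in S_k$. Let $Y\subseteq E$ be the
subspace on which $v_k\in T_k$ for all $k<K$. Each of these $K-1$ requirements consists of $\rho$
linear equations, and $E$ has codimension at most $\rho$. So $Y$ has codimension at most $K\rho$ in
$\R^{nd}$.

Let $\xi\in Y$. Then $Gv_K=-\sum_{k<K}Gv_k=0$. Hidden preactivations do not depend on $W_K$, so
$v_K\in T_K$ as well. Step 1 and \eqref{eq:hess} now give $\nabla^2V(\xi,\xi')=0$ for all
$\xi'\in E$. Thus $\nabla^2V(X)$ maps $Y$ into $E^\perp$, which has dimension at most $\rho$. It
follows that $Y\cap\ker\nabla^2V(X)$ has codimension at most $(K+1)\rho$. Since $Y\subseteq E$,
\[
\rank\begin{pmatrix}\nabla^2V(X)\\ D_X\hat c(\theta',X)\end{pmatrix}\le(K+1)\rho .
\]
Let $\varepsilon\to0$. Then $\theta'\to\theta$, and by lower semicontinuity of the rank the same
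bound holds at $\theta$.

\emph{Step 4: optimality.}
Let $\mathcal A=X+\big(\ker\nabla^2V(X)\cap\ker D_X\hat c(\theta,X)\big)$. By Step 3 its codimension
is at most $(K+1)\rho$. For $X'\in\mathcal A$, Lemma~\ref{lem:frozen}(b) gives
$c(\theta,X')=\gamma\chi$. If $X'$ is also near $X$, Lemma~\ref{lem:frozen}(a) gives
$m(\theta,X')=\gamma$, attained exactly on $M$. Hence $V\ge\gamma=V(X)$ on $\mathcal A$ near $X$. By
Lemma~\ref{lem:generic}, $V$ is affine there, so it equals $\gamma$. Thus $X'$ explains $\theta$.
\end{proof}

\subsection{The stationarity rank (Theorem~\ref{thm:main}(ii))}\label{app:ii}

For $q=1$, write $a_j$ for the output weights and $w_j$ for the rows of $W_{K-1}$. To \emph{rebalance}
an admissible point, replace $(a_j,w_j)$ by $(s_ja_j,w_j/s_j)$ for each $j$ with $0<|a_j|<1$. Here
$s_j>1$ is close to $1$ and makes $s_ja_j$ rational. This changes neither the network function nor
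the sign of any preactivation. It gives admissible points arbitrarily close to the original one. At
these points all $a_j$ are rational, and $w_j$ has no saturated entry when $0<|a_j|<1$.

\begin{proof}
Put $g_i(\theta')=y_i\nabla_xf(x_i;\theta')$. For $i\in M$, the true and frozen networks agree near
$(x_i,\theta)$, so $f$ is affine there in $x$ and in each layer. Admissible points near $\theta$ are
smooth too. Every smooth solution has KKT multipliers: the direction $\theta$ increases every active
constraint of \eqref{eq:P}, which is the Mangasarian--Fromovitz condition. Euler's identity fixes
their sum, and we rescale that sum to one.

\emph{Step 1: the multipliers.}
Let $\nu\in\R^M$ satisfy $P_N\sum_i\nu_iy_i\nabla_\theta f(x_i;\theta)=0$. Lemma~\ref{lem:section} with
$\theta'=\theta$ gives $y_jf(x_j';\vartheta(X'))=V(X')$ for $j\in M$, and $D\vartheta$ has range
supported on $N$. Multiply by $\nu_j$, sum over $j$, and differentiate in $x_i'$. This gives
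\begin{equation}\label{eq:env}
\nu_i\,g_i(\theta)=\Big(\sum_{j\in M}\nu_j\Big)\nabla_{x_i}V(X)\qquad(i\in M).
\end{equation}
Since $g_i(\theta)\ne0$, the vector $\nu$ is determined by its sum. So the multipliers are unique,
and $I=\{i\in M:\nabla_{x_i}V(X)\ne0\}$. Also $D_\lambda\Phi(z^\star)$ has a one-dimensional kernel,
which proves the lower bound. The same argument gives \eqref{eq:env} at every smooth admissible
point, with the same $V$.

\emph{Step 2: two reductions.}
Keep $I$ fixed. Let $\Xi(\theta)$ be the matrix whose row $j\in N$ is
\[
\big(\partial_{\theta_j}f(x_i;\theta),\ \partial_{\theta_j}\nabla_xf(x_i;\theta)\big)_{i\in I}.
\]
It equals $D\Phi(z^\star)$ up to nonzero column factors. Moving to a nearby point of the cube can
only enlarge $N$ and the rank of $\Xi$. It therefore suffices to bound this rank at some admissible
points arbitrarily close to $\theta$.

For $i\in M\setminus I$, the equation $\nabla_{x_i}V=0$ holds at $X$, and hence near $X$ by
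Lemma~\ref{lem:generic}. Form $X^\tau$ by replacing $x_i$ with $x_i-\tau g_i(\theta)$ for these $i$.
Then $V(X^\tau)=\gamma$ for small $\tau>0$. On the original data, $\theta^\tau=\vartheta(X^\tau)$ has
margin $\gamma$ at $i\in I$. At $i\in M\setminus I$ it has margin
$\gamma+\tau\inner{g_i(\theta^\tau)}{g_i(\theta)}>\gamma$. So $\theta^\tau$ is admissible, with
on-margin set $I$. We may therefore assume that $M=I$, and then that $\theta$ has been rebalanced.

\emph{Step 3: one affine block.}
Let $F\subseteq N$ be a set of weights in which $f$ is jointly affine near each $(x_i,\theta)$,
$i\in I$. We claim that the rows of $\Xi$ indexed by $F$ have rank at most $n_I-1$.

Let $v$ be supported on $F$, with $\partial_vf(x_i;\theta)=0$ for all $i\in I$. For small $t$, the
point $\theta+tv$ is admissible with on-margin set $I$. Let $\lambda(t)$ be its multipliers. By
\eqref{eq:env},
\[
\lambda_i(t)\big(g_i(\theta)+t\,\partial_vg_i(\theta)\big)=\nabla_{x_i}V(X)\ne0\qquad(i\in I).
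\]
Hence $\partial_vg_i(\theta)=\zeta_ig_i(\theta)$ for some scalars $\zeta_i$, and
$\lambda_i(t)=\lambda_i(0)/(1+\zeta_it)$ with $\lambda_i(0)>0$. Differentiating
$\sum_i\lambda_i(t)=1$ twice gives $\sum_i\lambda_i(0)\zeta_i^2=0$. So $\partial_vg_i(\theta)=0$ for
all $i\in I$, and $v^\top\Xi=0$.

The rows $F$ of $\Xi$ thus have the same rank as the matrix
$(\partial_{\theta_j}f(x_i;\theta))_{j\in F,\,i\in I}$. That rank is below $n_I$, since otherwise a
direction supported on $F$ would increase all the margins in $I$. This proves the claim.

\emph{Step 4: $K-1$ blocks suffice.}
If $a_j=0$, the rows of $\Xi$ belonging to $w_j$ vanish. If $0<|a_j|<1$, all entries of $w_j$ lie in
$N$, and $a_j\partial_{a_j}f=\inner{w_j}{\nabla_{w_j}f}$ holds for $x$ near each $x_i$. The row of
$a_j$ is then a combination of the rows of $w_j$. We may delete both kinds of redundant rows.

What remains of the last two layers consists of entries of the $w_j$ with $a_j\ne0$, and of the $a_j$
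that equal zero. No term $a_j\sigma(\inner{w_j}{h_{K-2}})$ contains weights of both types, so $f$ is
jointly affine in this set. The unsaturated weights of each layer $k\le K-2$ form one more such set.
Step 3 gives $\rank\Xi\le(K-1)(n_I-1)$. If $d\ge K-2$, this is at most
$(d+1)(n_I-1)<n_I(d+1)-1$.
\end{proof}

\subsection{Two layers (Theorem~\ref{thm:main}(iii))}\label{app:iii}

\begin{proof}
Rebalancing changes neither $m(\theta,X')$ nor the hypothesis on $X'$, so we may assume that $W_2$ is
rational. Then $S=S_1$, and $c$ is affine on $\theta+S$. For $X'$ as in the statement, all
preactivations on $M$ keep their signs, so $c(\theta,X')=\gamma\chi$. Apply
Lemma~\ref{lem:section} with $\theta'=\theta$. Since $\theta-\vartheta(X')\in S$,
\[
\gamma=\mu(X')^\top c(\theta,X')
=\mu(X')^\top\Big[c(\vartheta(X'),X')+G(\vartheta(X'),X')\big(\theta-\vartheta(X')\big)\Big]=V(X').
\]
Together with Lemma~\ref{lem:frozen}(a), this shows that $X'$ explains $\theta$.
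\end{proof}

\subsection{The nondegenerate case}\label{app:nondeg}

\begin{proof}[Proof of Proposition~\ref{prop:nondeg}]
The span condition says that $D_\lambda\Phi(z^\star):\R^I\to\R^N$ is onto. Its kernel contains
$\lambda^\star\ne0$, so $|N|\le n_I-1$. Surjectivity persists near $z^\star$, so $D\Phi$ has constant
rank $|N|$. By the implicit function theorem, $\Phi=0$ has a solution $\lambda$ near $\lambda^\star$
for every nearby tuple of inputs. The strict inequalities $\lambda_i>0$ and $r_j\theta_j>0$,
$j\in A$, persist by continuity.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:cover}]
Let $v$ be a feasible direction for the cube at $\theta$. Then $\inner{r(z^\star)}{v}\le0$, with
equality only if $v$ vanishes on $A$. Suppose that $y_i\partial_vf(x_i;\theta)\ge0$ for all
$i\in M=I$. Then $\inner{r(z^\star)}{v}\ge0$, so $v$ vanishes on $A$ and all these derivatives are
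zero. The span condition gives $v=0$. Thus $m(\cdot,X)$ has a negative derivative in every feasible
unit direction. These directions form a compact set, so $\theta$ is a strict local maximizer.
\end{proof}

\section{Constructions}\label{app:examples}

By Lemma~\ref{lem:norm}, it suffices to construct local maximizers of $m$ on the cube that have norm
one and positive margin.

\subsection{Depth (Proposition~\ref{prop:depth})}

\begin{proof}
\emph{The network.} Let $y_i=1$ for $i<n$ and $y_n=-1$. The network has no bias and is the sum of
$n-1$ disjoint subnetworks, one for each $i<n$. Subnetwork $i$ has first-layer units
$\mathsf P_0,\mathsf Q_1,\dots,\mathsf Q_J$. Each reads its own input coordinate, with weight $1$. We
consider data with the following signs.
\begin{itemize}[nosep]
\item The coordinate read by $\mathsf P_0$ is $\alpha_i>0$ at $x_i$ and negative at the other examples.
\item The coordinate read by $\mathsf Q_\ell$ is $\beta_{i\ell}>0$ at $x_n$ and negative at the others.
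\end{itemize}
For $1\le\ell\le J$, place in layers $3\ell-1,\ 3\ell,\ 3\ell+1,\ 3\ell+2$, respectively, the units
\[
\mathsf R_\ell=(\mathsf P_{\ell-1}+\mathsf Q_\ell)_+,\quad
\mathsf U_\ell=(\mathsf P_{\ell-1}+t_{i\ell}\mathsf R_\ell)_+,\quad
\mathsf P_\ell=(\mathsf U_\ell-\mathsf Q_\ell)_+,\quad
\mathsf O_\ell=(\mathsf R_\ell-\mathsf P_\ell)_+,
\]
where $0<t_{i\ell}<1$. The subnetwork contributes
$\sum_\ell(\mathsf U_\ell-\mathsf O_\ell)+\Lambda\mathsf P_J$ to the output, in layer $K\ge3J+3$. Each
connection that skips layers is realized by its own path of ReLU units, with weights $1$ except that
the last weight carries the sign. The integer factor $\Lambda$ is realized by $\Lambda$ parallel
paths. All weights other than the $t_{i\ell}$ equal $\pm1$.

At $x_i$ we have $\mathsf R_\ell=\mathsf P_{\ell-1}$ and
$\mathsf U_\ell=\mathsf P_\ell=(1+t_{i\ell})\mathsf P_{\ell-1}$, while $\mathsf O_\ell$ has negative
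preactivation. At $x_n$ we have $\mathsf R_\ell=\mathsf O_\ell=\beta_{i\ell}$ and
$\mathsf U_\ell=t_{i\ell}\beta_{i\ell}$, while $\mathsf P_\ell$ has negative preactivation. At the
other examples the subnetwork carries no signal. A preactivation vanishes only when all its incoming
signals vanish, so all signs are locally constant. The margins are
\[
m_i=\alpha_i\varphi(t_i)\ \ (i<n),\qquad m_n=\sum_{i,\ell}\beta_{i\ell}(1-t_{i\ell}),\qquad
\varphi(t)=\sum_{\ell=1}^J\prod_{j\le\ell}(1+t_j)+\Lambda\prod_{j\le J}(1+t_j).
\]

\emph{The data.} As $\Lambda\to\infty$, $\nabla^2\log\varphi(0)$ tends to minus the identity. Fix
$\Lambda$, and then $\delta\in(0,1)$, so that on $(0,\delta)^J$ the matrix $\nabla^2\log\varphi$ is
negative definite and $t_\ell\,\partial_\ell\varphi<1$ for all $\ell$. For $t_i\in(0,\delta)^J$ and
$\eta_i>0$, set
\[
\beta_i=\eta_i\nabla\log\varphi(t_i),\qquad \gamma=\sum_{i,\ell}\beta_{i\ell}(1-t_{i\ell}),\qquad
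\alpha_i=\gamma/\varphi(t_i).
\]
Then all margins equal $\gamma$.

We claim that $(t,\eta)\mapsto(\alpha,\beta)$ has open image. The dimensions agree, so it suffices to
show that its derivative is injective. Suppose that $\dot\alpha=0$ and $\dot\beta=0$. Then
$\inner{\nabla\log\varphi(t_i)}{\dot t_i}=\dot\gamma/\gamma$ for each $i$, and
\[
\dot\gamma=-\sum_i\inner{\beta_i}{\dot t_i}=-\frac{\dot\gamma}{\gamma}\sum_i\eta_i .
\]
So $\dot\gamma=0$. Pairing $\dot\beta_i=0$ with $\dot t_i$ now gives
$\dot t_i^\top\nabla^2\log\varphi(t_i)\dot t_i=0$. Hence $\dot t=0$, and then $\dot\eta=0$. The other
entries of $X$ are subject only to strict inequalities, so we obtain an open set of training sets.

\emph{Local optimality.} Regard $\Psi=m_n+\sum_{i<n}\eta_i\log m_i$ as a function of all the weights.
In the variables $t$ it has zero gradient and negative definite Hessian. The weights on the
connections $\mathsf Q_\ell\to\mathsf P_\ell$ and $\mathsf P_\ell\to\mathsf O_\ell$ have no local
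effect on any margin. For a weight on the path from $\mathsf U_\ell$ to the output, the derivative of
$\Psi$ is
\[
\frac{\eta_i}{\varphi(t_i)}\Big(\prod_{j\le\ell}(1+t_{ij})-t_{i\ell}\,\partial_\ell\varphi(t_i)\Big)>0 .
\]
Each remaining weight affects exactly one margin, which has positive derivative in the magnitude of
that weight. For the weights into $\mathsf Q_\ell$ and from $\mathsf Q_\ell$ to $\mathsf R_\ell$, this
uses $t_{i\ell}<1$.

So, from any nearby point of the cube, restoring the saturated weights does not decrease $\Psi$, and
restoring $t$ afterwards does not decrease it either. Thus $\theta$ is a local maximizer of $\Psi$. A
nearby point with $m>\gamma$ would have larger $\Psi$, so $\theta$ is a local maximizer of $m$. It is
smooth because the signs are locally constant and there is no bias.

\emph{The lower bounds.} Stationarity in $t_{i\ell}$ reads
\begin{equation}\label{eq:t}
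\lambda_i\alpha_i\,\partial_\ell\varphi(t_i)-\lambda_n\beta_{i\ell}=0 .
\end{equation}
Since $\lambda\ne0$, all multipliers are positive. The left sides of \eqref{eq:t} are $J(n-1)$
coordinates of $\Phi$, and their derivative in $\beta$ is $-\lambda_n$ times the identity. This gives
the rank bound. If a nearby $X'$ explains $\theta$, its margins equal $\gamma$, so
$\alpha_i'=\alpha_i$. It also satisfies \eqref{eq:t} with some positive multipliers, so $\beta_i'$ is
parallel to $\beta_i$. These are $J$ independent affine equations for each $i<n$.
\end{proof}

\subsection{Kinks (Proposition~\ref{prop:kink})}

\begin{proof}
Let $y=(1,-1)$, write $x[l]$ for the $l$-th coordinate of $x$, and take
\[
f(x;\theta)=a_0(b_0)_++\sum_{l=1}^da_l\big(b_l+t_l\,x[l]\big)_+ .
\]
Consider the open set on which $x_2[l]>1$, $\varrho_l:=x_1[l]/x_2[l]\in(0,1)$ and
$\Delta:=\sum_l(1-\varrho_l)<2$. Put $b_0=1$, $a_0=-\Delta/2$, $a_l=b_l=1$ and $t_l=-1/x_2[l]$. Both
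margins equal $\Delta/2$. There are $d$ bends, all at $x_2$, and $x_2[l]=-b_l/t_l$.

For nearby weights in the cube, write $s_l=b_l+t_lx_2[l]$. Then
\[
2m\le f(x_1;\theta)-f(x_2;\theta)=\sum_{l=1}^da_l\big[(1-\varrho_l)b_l+\varrho_ls_l-(s_l)_+\big]\le\Delta,
\]
because $\varrho_ls-(s)_+\le0$. So $\theta$ is a local maximizer.

Suppose that a nearby $X'$ explains $\theta$ and $x_2'[l]\ne x_2[l]$. Then $s_l\ne0$ for $X'$. Moving
$t_l$ slightly so as to reduce $|s_l|$ increases $f(x_1';\theta)-f(x_2';\theta)$. Adjusting $a_0$ to
equalize the two margins then increases $m$, a contradiction.
\end{proof}

\subsection{Genericity and local optimality are needed}

In both examples $q=1$, $K=n=2$, $y=(1,-1)$ and $d\ge3$. Theorem~\ref{thm:main}(ii) would give rank
one.

\paragraph{Nongeneric data.}
Let $x_1=e_1$ and $x_2=e_2$. Take two fully connected units without bias, with rows $e_1-e_2/2$ and
$e_2-e_1/2$ and output weights $1$ and $-1$. Every feasible $\theta$ has output weights of opposite
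signs, so $1\le f(x_1;\theta)\le\|\theta\|_\infty^2$. Our point is therefore a global minimizer, and it
is smooth. The coordinates of $\Phi$ are $\lambda_1x_1[l]$ for $l\ne1$ and $\lambda_2x_2[l]$ for
$l\ne2$, so $\rank D\Phi=2(d-1)$.

\paragraph{KKT points that are not optimal.}
Let $0<x_2[1]<x_1[1]<1$. Start from $a_0(b_0)_++a_1(w\,x[1])_+$, with $b_0=a_1=w=1$ and
$a_0=-(x_1[1]+x_2[1])/2$. After rescaling, this is a KKT point with $\lambda_1=\lambda_2>0$. Add $d-1$
units with output weight $0$, bias $1$, and small, linearly independent weight vectors
$w_j\perp x_1-x_2$. The coordinate of $r$ for the $j$-th new output weight is a positive multiple of
\[
\lambda_1(1+\inner{w_j}{x_1})-\lambda_2(1+\inner{w_j}{x_2})=0,
\]
and the coordinates for the new incoming weights vanish. So the point is still a KKT point. The
displayed expressions have gradients $\lambda_1w_j$ in $x_1$. Hence $\rank D\Phi\ge d-1$ on an open
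set of training sets.

\end{document}
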